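# Avoiding small sets in the unweighted $k$-set cover problem: greedy meets the local lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the unweighted $k$-set cover problem can be viewed as a partition of the elements into parts, each contained in one of the given sets of size at most $k$. Several improvements of the greedy algorithm work by controlling the number of singleton parts. We ask whether larger parts, up to some size threshold, can be avoided as well. Let $t\le k$ exceed an absolute constant, and suppose that some solution has $m$ parts and leaves at most $u$ elements in parts of size less than $t$. Given $t$ and $u$, our randomized algorithm finds in expected polynomial time a solution with at most $(H_k+24)m$ parts, where $H_k$ is the $k$-th harmonic number, that leaves at most $u$ elements in parts of size less than $(1-o(1))\frac{t}{\ln t}$. The leading constant of this size is best possible: improving it is NP-hard for large $t$, even when $u=0$. The method also shows that every $d$-regular graph has a spanning forest of stars with at least $(1-o(1))\frac{d}{\ln d}$ edges each, which gives the sharp constant in a theorem of Alon and Wormald.

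## 1 Introduction

An instance of the UNWEIGHTED $k$-SET COVER PROBLEM consists of a set $E$ of $n$ elements and a collection $\mathcal F$ of subsets of size at most $k$ whose union is $E$. A *solution* is a partition of $E$ into *parts*, each contained in a member of $\mathcal F$. Its *cost*, which is to be minimized, is the number of parts. A set with exactly $j$ elements is called a *$j$-set*.

The greedy algorithm has approximation ratio $H_k=\sum_{i=1}^k\frac1i$ [6, 13, 15]. Duh and Fürer [7] lowered the ratio to $H_k-\frac12$, and Levin [14] lowered it to $H_k-\frac{196}{390}$ for $k\ge4$ by choosing the 4-sets with local search. For large $k$, Athanassopoulos, Caragiannis and Kaklamanis [3] reached about $H_k-0.5902$, and Fürer and Yu [10] about $H_k-0.6402$. In the other direction, Trevisan [18] showed that there is a constant $c$ such that achieving the ratio $\ln k-c\ln\ln k$ is NP-hard for every sufficiently large constant $k$.

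These four improvements of the greedy algorithm share a *restricted phase*, in which a set is rejected if it would increase the number of 1-sets needed to finish the cover. The test is possible because the number of 1-sets can be minimized in polynomial time [7]. It is natural to ask how far the restriction can be pushed. Can an algorithm also avoid 2-sets, 3-sets and so on, whenever the instance allows it?

The exact version fails at once, since avoiding both 1-sets and 2-sets for $k=3$ is the problem of exact cover by 3-sets. We therefore compare two different thresholds. For a solution $\mathcal P$, let $\sigma_t(\mathcal P)$ be the number of elements in parts of size less than $t$. Let $OPT(t,u)$ be the minimum cost of a solution with $\sigma_t\le u$, or $\infty$ if there is none. Put
$$s(t)=\frac{t}{\ln t+8\sqrt{\ln t\,\ln\ln t}}.$$
We show that if $t_0\le t\le k$, where $t_0$ is an absolute constant, and $OPT(t,u)$ is finite, then a solution $\mathcal P$ with
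$$\sigma_{s(t)}(\mathcal P)\le u\qquad\text{and}\qquad|\mathcal P|\le(H_k+24)\cdot OPT(t,u)$$
can be found in expected polynomial time. As with 1-sets, there is no loss at all in the number $u$ of exceptional elements. Replacing $s(t)$ by $t/(\ln t-c\ln\ln t)$ is NP-hard.

For example, suppose that $E$ can be partitioned into $k$-sets of $\mathcal F$. The greedy algorithm then guarantees that the *average* part has at least $k/H_k$ elements. We guarantee asymptotically the same size for *every* part. We do not improve the ratio for the unconstrained problem, and we make no attempt to optimize the constants.

The closest earlier result that we know concerns the STAR FACTOR PROBLEM. Alon and Wormald [1] proved that for large $d$ every $d$-regular graph has a spanning forest of stars with more than $\frac{d}{7\ln d}$ edges each, and that this is optimal up to the constant. We replace $\frac17$ by the optimal $1-o(1)$. Lower bounds on part sizes also occur in matching with lower quotas, where the approximation algorithms of Arulselvan et al. [2] respect the quotas but match fewer elements than the optimum. They occur in metric facility location too, where a constant ratio is possible [17]. We are not aware of earlier work on the trade-off above for general set systems.

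Following [1], we choose sets by the Lovász local lemma and then distribute the elements by Hall's theorem. Using the local lemma in stages is also an established idea [8, 9], and resampling is known to round fractional covers by sets of size at most $t$ within a factor of $\ln t+O(\ln\ln t)$ [5]. The new difficulty lies in the leading constant. The proof in [1] bounds the number of chosen sets through each element. When this number has mean about $\ln t$, it can exceed twice its mean with probability far above $1/t$, which is too large for that argument. We bound instead its average over each chosen set, treating large and small intersections by different families of events.

Throughout, a *list* of sets may contain repetitions, and $d_{\mathcal R}(e)$ is the number of members of the list $\mathcal R$ that contain $e$. Given non-negative weights $x_T$ on a list of sets of size at most $t$, we write
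$$x(e)=\sum_{T\ni e}x_T,\qquad y(e)=\sum_{T\ni e,\ |T|=t}x_T .$$
We always assume $t\ge t_0$, with $t_0$ large enough for our estimates, and we set
$$\ell=\lceil\ln t\rceil,\qquad D=\ell^4,\qquad \Lambda=\ell+7\sqrt{\ell\ln\ell}.$$
The denominator of $s(t)$ exceeds $\Lambda+25$ by at least 1. Hence $\frac{t}{\Lambda+25}-s(t)=\Omega(t/\ell^2)$, and so
$$\left\lfloor\frac{t}{\Lambda+25}\right\rfloor\ \ge\ s(t)+2D.\tag{1}$$

**Paper overview:** Section 2 recalls the analysis of the greedy algorithm, and Section 3 collects the rounding tools. Section 4 describes our algorithm, and Section 5 proves its guarantee (Theorem 1). Section 6 contains the matching hardness result and the application to star factors. Open questions appear in Section 7.

## 2 The greedy phase

We stop the greedy algorithm early. For $j=k$ down to $t$, the *Greedy phase* chooses a maximal collection of disjoint $j$-sets of uncovered elements, each contained in a member of $\mathcal F$. Let $U$ be the set of elements that remain uncovered. By maximality, $|S\cap U|<t$ for all $S\in\mathcal F$. The next lemma is the pricing argument of Chvátal [6].

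**Lemma 1.** *For every solution $\mathcal O$, the Greedy phase chooses at most $(1+H_k-H_t)|\mathcal O|$ sets.*

*Proof.* Give each element of a chosen $j$-set the price $1/j$, so that the total price is the number of chosen sets. Fix $O\in\mathcal O$. Just before the $a$-th element of $O$ is covered, at least $i=|O|-a+1$ of its elements are uncovered. By maximality the current value of $j$ is at least $i$, and it is also at least $t$. Thus $O$ pays at most $\sum_{i=1}^k 1/\max\{i,t\}=1+H_k-H_t$. $\square$

## 3 The resampling algorithm and other tools

Consider finitely many independent random variables with finite ranges, and a finite collection $\mathcal A$ of *bad events*. Each event is determined by a specified set of variables, which it is said to *involve*. The *resampling algorithm* samples all the variables and then, as long as some bad event holds, resamples the variables of one such event. For any event $B$, let $\Gamma(B)$ be the set of bad events other than $B$ that share a variable with it.

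The first assertion below is due to Moser and Tardos [16], and the second to Haeupler, Saha and Srinivasan [12, Theorem 2.2].

**Proposition 1.** *Suppose that $w:\mathcal A\to(0,1)$ satisfies $\Pr[A]\le w(A)\prod_{A'\in\Gamma(A)}(1-w(A'))$ for all $A\in\mathcal A$. Then the expected number of resamplings is at most $\sum_A\frac{w(A)}{1-w(A)}$. Moreover, any event $B$ holds in the output with probability at most $\Pr[B]\prod_{A\in\Gamma(B)}(1-w(A))^{-1}$.*

We use it in the following form.

**Lemma 2.** *Suppose that every bad event has probability less than 1 and involves at most $v$ variables. Suppose also that, for each variable, the probabilities of the bad events involving it sum to at most $\frac1{4v}$. Then the expected number of resamplings is at most $|\mathcal A|$, and any event $B$ involving $j\le v$ variables holds in the output with probability at most $(1+\frac jv)\Pr[B]$.*

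*Proof.* Ignore the bad events of probability zero. Each remaining one involves some variable, so $w(A):=2\Pr[A]\le\frac12$. If $B$ involves $j\le v$ variables, then $\prod_{A\in\Gamma(B)}(1-w(A))\ge1-\frac j{2v}\ge\frac12$. Thus Proposition 1 applies, and $(1-\frac{j}{2v})^{-1}\le1+\frac jv$. $\square$

We also need the theorem of Beck and Fiala [4].

**Proposition 2.** *Let $M$ be a 0/1 matrix with at most $q$ ones in each column, and let $z\ge0$ be a rational vector. An integer vector $z'\ge0$ with $\|Mz'-Mz\|_\infty\le q$ can be found in polynomial time.*

Finally, let $Z$ be a sum of independent random variables with values in $[0,b]$, and let $\mathbb E Z\le\mu$. For $a>0$, Bernstein's inequality gives
$$\max\{\Pr[Z\ge\mathbb EZ+a],\ \Pr[Z\le\mathbb EZ-a]\}\le\exp\left(-\frac{a^2}{2b(\mu+a)}\right).\tag{2}$$

## 4 The algorithm

The input is an instance together with integers $t_0\le t\le k$ and $0\le u\le n$. After the Greedy phase we use two kinds of *pieces*. A *large piece* is a $t$-subset of a member of $\mathcal F$, and it may contain elements that are already covered. A *small piece* is a non-empty subset of $S\cap U$ for some $S\in\mathcal F$, so it has fewer than $t$ elements. The following linear program has a variable $x_T\ge0$ for each piece $T$:
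$$\text{(LP)}\qquad\min\sum_Tx_T\quad\text{s.t.}\quad x(e)=1\ \ (e\in U),\qquad x(e)\le1\ \ (e\notin U),\qquad\sum_{T\text{ small}}|T|\,x_T\le u.$$
For a feasible $x$, the last constraint says that
$$\sum_{e\in U}(1-y(e))\le u.\tag{3}$$
We write $U^+=\{e\in U:y(e)\ge\frac12\}$ and $U^-=U\setminus U^+$.

**Algorithm B:**

1. **Greedy Phase.** Run the phase of Section 2. If $U=\emptyset$, return the chosen sets.
2. **Linear Programming Phase.** If (LP) is infeasible, report that $OPT(t,u)=\infty$. Otherwise compute an optimal $x$, and let $m=\lceil\sum_Tx_T\rceil$.
3. **Rounding Phase.** Compute a list $\mathcal R$ of subsets of pieces such that:
   - (R1) $\mathcal R$ covers $U$, and $|\mathcal R|\le(\ell+18)m$.
   - (R2) $d_{\mathcal R}(e)\le2D$ for all $e$, and $\sum_{e\in S}d_{\mathcal R}(e)\le\Lambda t$ for all $S\in\mathcal R$.
   - (R3) The number $u^+$ of elements of $U^+$ lying in no $t$-set of $\mathcal R$ is at most $\sum_{e\in U^+}(1-y(e))$.
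4. **Sampling Phase.** Compute a list $\mathcal Q$ of at most $4m$ large pieces such that:
   - (Q1) Every member of $\mathcal Q$ has at least $t/2$ elements $e$ with $d_{\mathcal Q}(e)\le12$.
   - (Q2) At most $u-u^+$ elements of $U^-$ lie in no member of $\mathcal Q$.
5. **Matching Phase.** Let $\mathcal C$ be the list of the greedy sets, the $t$-sets of $\mathcal R$, and the members of $\mathcal Q$. Assign to the members of $\mathcal C$ pairwise disjoint subsets of their elements, each of size at least $s(t)$. Assign every other element to a member of $\mathcal C$ containing it if there is one, and otherwise to a member of $\mathcal R$ containing it. Return the resulting partition.

Note that Phase 5 may take elements away from the greedy sets. The procedures for Phases 3–5 are given in the next section.

**Lemma 3.** *(LP) can be solved in polynomial time. If $OPT(t,u)$ is finite, then (LP) is feasible and $m\le OPT(t,u)$.*

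*Proof.* Apart from sign conditions, the dual constraints are $\sum_{e\in T}\pi_e\le1$ for large pieces and $\sum_{e\in T}(\pi_e-\theta)\le1$ for small pieces. They can be separated by sorting the elements of each $S\in\mathcal F$ according to $\pi$. The ellipsoid method [11] therefore detects infeasibility or returns an optimal $x$ with polynomial support.

Take a solution attaining $OPT(t,u)$. Replace each part $O$ of size at least $t$ by a $t$-subset containing $O\cap U$, which is possible since $|O\cap U|<t$. Replace every other part $O$ by $O\cap U$, discarding empty sets. This gives a feasible 0/1 vector of value at most the integer $OPT(t,u)$. $\square$

## 5 The analysis of Algorithm B

The Rounding phase has two steps. Lemma 4 reduces all degrees to about $D$ or less, and Lemma 5 selects $\mathcal R$ from the resulting list. Lemma 6 treats the Sampling phase, and Lemma 7 the Matching phase.

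**Lemma 4.** *Let $x$ be rational non-negative weights on a list of sets of size at most $t$, with $x(e)\le1$ for all $e$ and total weight at most $m$, where $m\ge1$. In expected polynomial time we can find a list $\mathcal G$ of copies of these sets such that $|\mathcal G|\le(1+\frac1\ell)Dm$ and, for every $e$:*

- *$d_{\mathcal G}(e)$ differs from $Dx(e)$ by at most $D/\ell$;*
- *the number of $t$-sets of $\mathcal G$ containing $e$ differs from $Dy(e)$ by at most $D/\ell$.*

*Proof.* Form a matrix with a column for each set. It has an all-ones row and two rows for each element $e$, marking the sets and the $t$-sets that contain $e$. Each column has at most $2t+1$ ones. Apply Proposition 2 to $z=t^2x$, and take $z'_T$ copies of each $T$.

Keep each copy independently with probability $D/t^2$. Since $(2t+1)D/t^2\le1$, the two counts associated with $e$ have expectations within 1 of $Dx(e)$ and $Dy(e)$. The expected number of kept copies is at most $Dm+1$.

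For each of the two counts of each element, let the bad event be a deviation of more than $\ell^3/2$ from its expectation. By (2), its probability is at most $2\exp(-\ell^2/9)$. It involves at most $v=(t+1)^2$ variables, and each variable is involved in at most $2t$ bad events. As $t\le\exp(\ell)$, Lemma 2 applies. Its output satisfies both degree conditions, because $\ell^3/2+1\le D/\ell$.

The expected size of the output is at most $(1+\frac1v)(Dm+1)\le(1+\frac1{2\ell})Dm$. By Markov's inequality, the size condition holds with probability at least $\frac1{2\ell+2}$. We repeat until it does. $\square$

**Lemma 5.** *Under the assumptions of Lemma 4, let $U$ be a set of elements with $x(e)=1$ for all $e\in U$. A list $\mathcal R$ of subsets of the given sets satisfying (R1)–(R3) can be found in expected polynomial time.*

*Proof.* Note that $|U|\le\sum_ex(e)\le tm$. Let $W=\{e\in U:y(e)\ge1-\frac1\ell\}$, and delete the elements of $W$ from all sets of size less than $t$. This leaves $y$ unchanged and keeps $x(e)\ge1-\frac1\ell$ on $U$. Elements of $W$ now lie only in $t$-sets. Lemma 4 yields a list $\mathcal G$ with
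$$d_{\mathcal G}(e)\le\left(1+\tfrac1\ell\right)D\le2D\ \text{ for all }e,\qquad d_{\mathcal G}(e)\ge\left(1-\tfrac2\ell\right)D\ \text{ for }e\in U.\tag{4}$$

*Heavy and light intersections.* For $S,T\in\mathcal G$, possibly equal, call $T$ *heavy for $S$* if $|S\cap T|>t/\ell^3$, and *light for $S$* otherwise. The relation is symmetric. Since $\sum_T|S\cap T|\le2Dt$, at most $2\ell^7$ members are heavy for $S$.

Separately for each $S\in\mathcal G$, split $S$ into $\lceil t/\ell^5\rceil$ possibly empty *groups* so that every group $G$ satisfies
$$|G|\le2\ell^5,\qquad|G\cap T|\le2\ell^2\ \text{ for all $T$ that are light for }S.\tag{5}$$
To do this, place the elements of $S$ in groups independently and uniformly. The quantities in (5) have expectations at most $\ell^5$ and $\ell^2$, and at most $2Dt$ members of $\mathcal G$ meet $S$. By (2), some condition fails with probability at most $t(2Dt+1)\exp(-\ell^2/4)<\frac12$. We repeat until (5) holds, and then fix the groups.

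*The experiment.* Let $r=\ell+\lceil10\ln\ell\rceil\le2\ell$. Independently, each $T\in\mathcal G$ becomes *primary* with probability $\ell/D$, *reserve* with probability $(r-\ell)/D$, and unused otherwise. Let $X_T=1$ if $T$ is primary or reserve, and $X_T=0$ otherwise. There are three kinds of bad events.

- For $e\in U$, the event that $X_T=0$ for all $T\ni e$. By (4), its probability is at most $\exp(-r(1-\frac2\ell))\le\exp(4)\ell^{-10}/t$. It involves at most $2D$ variables. Each variable is involved in at most $t$ such events.

- For $S\in\mathcal G$, the event that
$$Y_S=\sum_{T\text{ heavy for }S}\frac{|S\cap T|}{t}X_T$$
exceeds its expectation by more than $6\sqrt{\ell\ln\ell}$. By (2) with $b=1$ and $\mu=(1+\frac1\ell)r=(1+o(1))\ell$, its probability is at most $\ell^{-18+o(1)}\le\ell^{-17}$. It involves at most $2\ell^7$ variables. By symmetry, each variable is involved in at most $2\ell^7$ such events.

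- For $S\in\mathcal G$ and a group $G$ of $S$, the event that
$$Z_{S,G}=\sum_{T\text{ light for }S}|G\cap T|\,X_T$$
exceeds its expectation by more than $\ell^5$. The expectation is at most $|G|\cdot2D\cdot r/D\le8\ell^6$. By (5) and (2) with $b=2\ell^2$, the probability is at most $\exp(-\ell^2/36)$. The event involves only sets that meet $G$, hence at most $4\ell^9$ variables. Each variable $T$ is involved in at most $2Dt$ such events, because an element $e\in T$ and a set $S\ni e$ determine the group of $S$ containing $e$.

Thus every bad event involves at most $v=4\ell^9$ variables. The probabilities of the bad events involving a given variable sum to at most
$$\exp(4)\ell^{-10}+2\ell^{-10}+2Dt\exp(-\ell^2/36)\le\frac1{4v}.$$
So Lemma 2 applies, and we run the resampling algorithm. Let $\mathcal R$ be the sublist of $\mathcal G$ consisting of all primary sets and, for each element of $U$ that lies in no primary set, one reserve set containing it. Such a reserve set exists because no event of the first kind holds. Hence $\mathcal R$ covers $U$.

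*Property (R2).* The first bound follows from (4). For the second, let $S\in\mathcal R$. The expectation of $\sum_T|S\cap T|X_T$ in the independent experiment is at most $(1+\frac1\ell)rt$, by (4). Since no bad event holds,
$$\begin{aligned}\sum_{e\in S}d_{\mathcal R}(e)&\le\sum_T|S\cap T|X_T=tY_S+\sum_GZ_{S,G}\\&\le\left(1+\tfrac1\ell\right)rt+6t\sqrt{\ell\ln\ell}+\lceil t/\ell^5\rceil\ell^5\ \le\ \Lambda t.\end{aligned}$$

*Property (R1).* By Lemma 2, the expected number of primary sets in the output is at most $(1+\frac1v)\frac\ell D|\mathcal G|\le(\ell+2)m$. By Lemma 2 and (4), a given $e\in U$ lies in no primary set with probability at most $2\exp(2-\ell)\le15/t$. As $|U|\le tm$, we get $\mathbb E|\mathcal R|\le(\ell+17)m$. Therefore (R1) holds with probability at least $\frac1{\ell+18}$.

*Property (R3).* Every element of $W$ is covered by $\mathcal R$, necessarily by a $t$-set. An element of $U^+\setminus W$ lies in at least $(\frac12-\frac1\ell)D$ of the $t$-sets of $\mathcal G$. By Lemma 2, the probability that none of them is primary is at most $2\exp(1-\ell/2)\le6/\sqrt t$. By Markov's inequality, with probability at least $1-6\ell/\sqrt t$ we have
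$$u^+\le\frac{|U^+\setminus W|}{\ell}\le\sum_{e\in U^+}(1-y(e)).$$

The three properties hold together with probability at least $\frac1{\ell+18}-\frac{6\ell}{\sqrt t}\ge\frac1{2\ell}$. They can be checked in polynomial time, and we repeat the experiment until they hold. $\square$

**Lemma 6.** *The Sampling phase can be carried out in expected polynomial time.*

*Proof.* Make $4m$ independent draws. Each returns the large piece $T$ with probability $\frac{x_T}{2m}$, and returns nothing with the remaining probability. Call an element *crowded* if it lies in more than 12 draws. Discard every draw in which more than $t/2$ elements are crowded, and let $\mathcal Q$ consist of the remaining pieces. Then (Q1) holds.

Fix $e\in U^-$. Some draw contains $e$ with probability at least $1-\exp(-2y(e))$. Condition on the index of the first such draw and on its value $T$. The other draws remain independent, and each contains a given $f\in T$ with probability at most $\frac{1/(2m)}{1-1/(2m)}\le\frac1m$. So $f$ is crowded with conditional probability at most
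$$\binom{4m}{12}m^{-12}\le\frac{4^{12}}{12!}<0.05.$$
By Markov's inequality, this draw is discarded with conditional probability at most $0.1$.

Consequently $\mathcal Q$ covers $e$ with probability at least $h(y(e))$, where $h(y)=0.9(1-\exp(-2y))$. The function $h$ is concave, $h(0)=0$ and $h(\frac12)>\frac12$. Thus $h(y)\ge y$ on $[0,\frac12]$.

The expected number of elements of $U^-$ missed by $\mathcal Q$ is therefore at most $\sum_{e\in U^-}(1-y(e))$. By (3) and (R3), this is at most $u-u^+$. Both $u-u^+$ and the number of missed elements are integers, so Markov's inequality gives (Q2) with probability at least $\frac{1}{u-u^++1}\ge\frac1{n+1}$. We repeat until (Q2) holds. $\square$

**Lemma 7.** *Let $\mathcal C$ consist of disjoint sets of size at least $t$, the $t$-sets of a list $\mathcal R$ satisfying (R2), and a list $\mathcal Q$ satisfying (Q1). Then the members of $\mathcal C$ have pairwise disjoint subsets of size at least $s(t)+2D$, and these can be found in polynomial time.*

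*Proof.* For $e\in S\in\mathcal C$, define a weight $a(S,e)$ as follows.

- If $S$ is one of the disjoint sets, then $a(S,e)=1$.
- If $S$ comes from $\mathcal R$, then $a(S,e)=\Lambda/d_{\mathcal R}(e)$.
- If $S$ comes from $\mathcal Q$, then $a(S,e)=2$ when $d_{\mathcal Q}(e)\le12$, and $a(S,e)=0$ otherwise.

Each element has total weight at most $1+\Lambda+24$. Each member has total weight at least $t$. This is immediate in the first and third cases, and in the second the Cauchy–Schwarz inequality and (R2) give
$$\sum_{e\in S}\frac{\Lambda}{d_{\mathcal R}(e)}\ge\frac{\Lambda t^2}{\sum_{e\in S}d_{\mathcal R}(e)}\ge t.$$
Hence the union of any $j$ members has at least $jt/(\Lambda+25)$ elements. By Hall's theorem, $\lfloor t/(\Lambda+25)\rfloor$ copies of every member can be matched to distinct elements that they contain. The claim follows from (1). $\square$

**Theorem 1.** *There is an absolute constant $t_0$ with the following property. Given an unweighted $k$-set cover instance and integers $t_0\le t\le k$ and $0\le u\le n$, Algorithm B either correctly reports that $OPT(t,u)=\infty$, or returns a solution $\mathcal P$ with*
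$$\sigma_{s(t)}(\mathcal P)\le u\qquad\text{and}\qquad|\mathcal P|\le(H_k+24)\cdot OPT(t,u).$$
*Its expected running time is polynomial, even when $k$ and $t$ are part of the input.*

*Proof.* If the algorithm stops in Phase 1, all parts have size at least $t$, and Lemma 1 bounds the cost. A report in Phase 2 is correct by Lemma 3. Otherwise $U\ne\emptyset$, so $1\le m\le n$. Lemmas 3–7 then show that all phases can be carried out in expected polynomial time. The output is a solution because the greedy sets and $\mathcal R$ cover $E$.

An element that lies in a member of $\mathcal C$ ends in a part of size at least $s(t)$. This accounts for all of $E\setminus U$, all but at most $u^+$ elements of $U^+$, and all but at most $u-u^+$ elements of $U^-$. Hence $\sigma_{s(t)}(\mathcal P)\le u$. Finally, when $OPT(t,u)$ is finite,
$$\begin{aligned}|\mathcal P|&\le(1+H_k-H_t)\cdot OPT(t,u)+(\ell+18)m+4m\\&\le(H_k+23+\ell-H_t)\cdot OPT(t,u)\\&\le(H_k+24)\cdot OPT(t,u).\end{aligned}$$
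The first line uses Lemma 1 and the sizes of $\mathcal R$ and $\mathcal Q$, the second uses Lemma 3, and the third uses $\ell\le\ln t+1\le H_t+1$. $\square$

## 6 Tightness and star factors

For $u=n$ the constraint on $\sigma_t$ is vacuous, so the cost factor in Theorem 1 is optimal up to an additive $O(\ln\ln k)$ by [18]. To show that $s(t)$ is also asymptotically optimal, we pad the optimal sets with new elements. Levin [14] uses such padding for a different purpose.

**Theorem 2.** *There is a constant $c$ such that the following task is NP-hard for every sufficiently large constant $t$. Given a $t$-set cover instance whose elements can be partitioned into $t$-sets of $\mathcal F$, find a solution in which all parts have size at least $t/(\ln t-c\ln\ln t)$.*

*Proof.* Suppose that a polynomial time algorithm finds parts of size at least $s$ on all such instances. By [18], it suffices to derive a $\frac ts$-approximation algorithm for $t$-set cover.

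Given $(E,\mathcal F)$, construct an instance $I_m$ for each integer $m$ with $n/t\le m\le n$. Its elements are those of $E$ and $tm-n$ new ones. Its sets are all sets of at most $t$ elements whose intersection with $E$ is contained in a member of $\mathcal F$. As $t$ is constant, $I_m$ has polynomial size. Run the algorithm on each $I_m$ within its time bound, delete the new elements from every valid output, and return the cheapest result.

Let $m$ be the optimal cost of $(E,\mathcal F)$. The new elements exactly suffice to extend all parts of an optimal solution to $t$-sets, so $I_m$ satisfies the assumption. The algorithm then partitions its $tm$ elements into at most $tm/s$ parts. $\square$

**Corollary 1.** *Consider the problem of finding a solution of a $k$-set cover instance whose smallest part is as large as possible. As $k\to\infty$, it can be approximated within $(1+o(1))\ln k$ in expected polynomial time. For every sufficiently large constant $k$, approximating it within $\ln k-c\ln\ln k$ is NP-hard.*

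*Proof.* Run Algorithm B with $u=0$ for all $t_0\le t\le k$, and take the best among its outputs and the partition into singletons. If the optimum is $t^*\ge t_0$, the ratio is at most $t^*/s(t^*)\le k/s(k)$. Otherwise it is at most $t_0$. The hardness is Theorem 2 with $t=k$. $\square$

For star factors the matching bound needs no complexity assumption.

**Theorem 3.** *For $d\ge t_0$, every finite simple $d$-regular graph has a spanning forest of stars, each with at least $s(d)=(1-o(1))\frac d{\ln d}$ edges. The leading constant 1 is best possible.*

*Proof.* Apply Lemma 5 with $t=d$ to the list of open neighborhoods $N(p)$, each of weight $1/d$, with $U$ equal to the vertex set. Here $y\equiv1$, so by (R3) the $t$-sets of $\mathcal R$ cover all vertices. For each of these sets choose a vertex having it as its neighborhood, and let $C$ be the set of chosen vertices. Every vertex has at least one neighbor in $C$, and by (R2) it has at most $2D$.

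Lemma 7, with the first and third lists empty, gives the vertices of $C$ disjoint sets of at least $s(d)+2D$ neighbors each. After the vertices of $C$ are removed from these sets, at least $s(d)$ remain in each. This defines disjoint stars centered at $C$. Attach every remaining vertex to a neighbor in $C$.

For the converse we use the examples of Alon and Wormald [1, Section 2]. For every fixed $\alpha<1$ and all large $d$, some $d$-regular graph on $n$ vertices has no dominating set of size less than $\alpha n\frac{\ln d}{d}$. The centers of a spanning star forest form a dominating set, so some star has at most $\frac{d}{\alpha\ln d}$ vertices. $\square$

## 7 Concluding remarks

The number of elements in small parts can be minimized exactly when "small" means a single element. We have shown that the same minimum can be matched for every large threshold $t$, provided that the threshold is relaxed by a factor of $(1+o(1))\ln t$. Achieving an asymptotically smaller factor is NP-hard.

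The second-order term of this factor remains open: it lies between $-O(\ln\ln t)$ and $O(\sqrt{\ln t\ln\ln t})$. In our proof the square root arises only from the heavy intersections in Lemma 5. Our analysis also says nothing about small thresholds. In particular, it would be interesting to find the least $t$ for which the existence of a solution with all parts of size at least $t$ allows an efficient algorithm to avoid both 1-sets and 2-sets. Local search may be better suited to that question than the local lemma.
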